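# Stability and Equilibrium of UCB Policies in Mean Field Bandit Game without Regeneration

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence results for mean field bandit games rest on a contraction condition, and they either regenerate the agents or give up vanishing regret. Wang and Jia (2021) explain this by arguing that classical policies such as UCB make the game unstable. We prove that UCB is stable. Suppose that the reward of an arm decreases with its load and that there are no ties. Then any number of agents running *unmodified* UCB1 pass through only $O(\log^* T)$ regimes in $T$ slots, each dominated by one arm profile. With a fixed confidence level, a single profile has limiting frequency one. Neither a Lipschitz bound nor regeneration is needed.

These regimes need not be equilibria, because identical deterministic agents move as a herd. If each agent reconsiders its most played arm only at private random times, we prove almost sure convergence to a *mean field equilibrium* (MFE) with logarithmic regret, in every potential game without ties. The iterated logarithm is the true time scale of this convergence. The expected regret is at most $Te^{-\Omega(\log^*T)}$, and a two-agent game matches this bound up to the constant in the exponent.

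## 1 Introduction

Upper confidence bound (UCB) policies are the standard solution of the stochastic multi-armed bandit problem [Auer et al., 2002]. Their analysis assumes stationary rewards. When many learners compete for the same arms, the learning of each one changes the rewards of the others, so stationarity has to be proved.

Gummadi et al. [2013] introduced mean field bandit games to study this issue. They obtain convergence when agents are regenerated often enough and rewards depend weakly on the population. Their experiments suggest that negative externalities alone might suffice. Wang and Jia [2021] remove regeneration by using a Hedge policy of the type studied by Cominetti et al. [2010]. They still need a contraction condition, and their policy plays every arm with probability bounded below. They regard this as the price of stability, and remark that the game does not converge under UCB.

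The convergence theorems available for potential and congestion games concern other algorithms. Héliou et al. [2017] treat exponential weights with importance sampling. Cui et al. [2022], Panageas et al. [2023] and Dadi et al. [2024] design algorithms with polynomial rates. For independent UCB learners, the proved results that we know are negative:

- Selfish UCB can have linear regret in the collision model [Besson and Kaufmann, 2018; Boursier and Perchet, 2019]. The success of a randomized version is a conjecture of Trinh and Combes [2021].
- Symmetric deterministic learners synchronize in the prisoner's dilemma [Douglas et al., 2026]. Bichler et al. [2026] observe related behavior in pricing experiments.

We therefore ask: *does a population of UCB learners that never forget settle down, and does it reach equilibrium?*

There are three difficulties. First, UCB is discontinuous in the state and the choices of different agents are correlated, so the usual limiting ODE is unavailable. Second, sample means mix rewards from different population profiles, so a switch need not increase any potential. Third, an arm abandoned after $k$ pulls may go untried for $e^{\Omega(k)}$ slots.

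Our starting point is that an agent's *second largest index* is almost nonincreasing. It plays the role of the prevailing charge in Weber's [1992] proof of the Gittins index theorem. We show that crowding an arm is paid for by a fall of this quantity, and then fix the agents one at a time. The order of this induction recalls the lexicographic argument for strong equilibria of Holzman and Law-Yone [1997]. To reach equilibrium we add inertia, a device from learning in games [Young, 2004; Marden et al., 2009], on the geometric time scale of UCB2 [Auer et al., 2002]. Our contributions are as follows.

- We prove *stability of unmodified UCB* for all decreasing rewards without ties, for any number of agents and arms, and with or without observation noise (Theorem 1).
- We prove that UCB1 with random timing *converges to an MFE* with almost surely logarithmic regret, in all potential games without ties (Theorem 2). For decreasing rewards and common arm sets, the limiting population profile is unique (Corollary 1).
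- We determine the *worst-case expected regret* of this policy, which is $Te^{-\Theta(\log^*T)}$ (Theorems 2 and 3).

## 2 Model and Setup

There are $N$ agents and $M\ge2$ arms, and agent $i$ may use a subset $\mathcal M^i$ of the arms. In slot $n=1,2,\dots$ the agents simultaneously choose an arm profile $a_n\in\mathcal A=\prod_i\mathcal M^i$.

### 2.1 State and Playing Policy

Let $k^i_n(j)$ be the number of times agent $i$ played arm $j$ before slot $n$. The state $s^i_n(j)$ is the average reward observed in these plays. The index is

$$U^i_n(j)=s^i_n(j)+\sqrt{g^i(n)/k^i_n(j)},$$

with $U^i_n(j)=\infty$ for an unplayed arm. A UCB policy plays an arm of largest index and breaks ties by a fixed order. *UCB1* uses $g^i(n)=c^i\ln n$, and *fixed-confidence UCB* uses $g^i(n)=c^i$. The constants $c^i>0$ are arbitrary.

We also study *lazy UCB1*. Fix $\kappa\ge1$. In slot $n$, the private *alarm* of each agent rings with probability $\kappa/(n+\kappa)$, independently of everything else. Agent $i$ *rests* in slot $n\ge 2$ if $a^i_{n-1}$ maximizes $k^i_n(\cdot)$. A resting agent whose alarm is silent repeats its last arm. In every other case it follows UCB1. No observation is discarded, and $\kappa=\infty$ gives UCB1.

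### 2.2 Mean Field Reward

The population profile $f(a)$ lists the fraction of agents on each arm. Agent $i$ has mean reward $r^i(a)=r(f(a),a^i)$, and it observes only a reward $X^i_n\in[0,1]$ with mean $r^i(a_n)$.

Formally, each profile has its own table of i.i.d. reward vectors, and each play of the profile reveals the next vector. The tables are independent. The coordinates of a vector may be correlated or deterministic. We use two classes of games.

- In a *competition game*, $r(f,j)=r_j(f(j))$ with every $r_j$ strictly decreasing. The $NM$ values $r_j(k/N)$, $1\le k\le N$, differ pairwise by at least some $\Delta>0$.
- In a *potential game without ties*, every unilateral change of arm changes the mover's reward by at least some $\Delta>0$, and there is no cycle of improving moves [Monderer and Shapley, 1996].

The rewards $1/(1+\theta_jx)$ and $1-\theta_jx$ of Wang and Jia define competition games for almost every admissible $\theta$. Every competition game belongs to the second class, because an improving move increases Rosenthal's [1973] potential $\sum_j\sum_{k\le Nf(j)}r_j(k/N)$.

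### 2.3 Objective

**Definition 1.** A pair $(\bar a,\bar s)$ is an MFE if $\bar s^i(j)=r^i(j,\bar a^{-i})$ for all $i$ and $j\in\mathcal M^i$, and each $\bar a^i$ maximizes $\bar s^i$.

Thus the learned rewards are correct and $\bar a$ is a pure Nash equilibrium. We measure stability and regret by

$$D_n(a)=\#\{u<n:a_u\ne a\},\qquad R^i_T=\max_{j}\sum_{n\le T}\big[r^i(j,a_n^{-i})-r^i(a_n)\big].$$

We write $\log^*T$ for the number of times $\ln$ must be applied to $T$ to obtain a value at most 1.

## 3 Stability of UCB

**Theorem 1.** *Consider a competition game. There is $C=C(N,M,\Delta)$ such that the following hold almost surely.*

1. *Under UCB1, for every $\epsilon\in(0,1)$ there are slots $n_1<n_2<\cdots$ and profiles $\bar a_1,\bar a_2,\dots$ with*
$$D_n(\bar a_l)\le\epsilon n+Cn_l\quad(n_l\le n<n_{l+1}),\qquad \#\{l:n_l\le T\}\le C\epsilon^{-1}\log^*T.$$
2. *Under fixed-confidence UCB, some profile $\bar a$ satisfies $D_n(\bar a)/n\to0$.*

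To interpret part 1, fix $\epsilon$ and consider the $\log_2T$ horizons $2,4,8,\dots$ up to $T$. At all but $O(\log^*T)$ of them, one profile fills at least a fraction $1-2\epsilon$ of the entire history.

In the rest of this section, $O(\cdot)$ hides constants depending only on $N,M,\Delta$. The number $\eta\in(0,\Delta/6)$ is chosen at the end.

### 3.1 Levels and Phases

For UCB1, divide time into *windows* $[w_l,w_{l+1})$ with $w_{l+1}=\lceil\exp(w_l^{1/3})\rceil$. For fixed-confidence UCB, use the single window $[w_1,\infty)$. In a window starting at $w$, put $H=\lceil\sqrt w\rceil$. If $w_1$ is large, every slot $n$ of the window satisfies

$$MH<w,\qquad g^i(n)\le\eta^2H,\qquad n^{2/3}\le\eta n.\tag{1}$$

An arm is *heavy* for an agent if its count is at least $H$, and *light* otherwise. By (1), each agent has a heavy arm and makes fewer than $w$ pulls of light arms. Its *base arm* is the heavy arm of largest index, with the agent's own tie-breaking. In every slot it plays either its base arm or a light arm.

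If agent $i$ has at least two heavy arms, its *level* $L^i_n$ is the second largest index among them. In one slot, the index of an unplayed heavy arm rises by at most

$$\rho^i_n=\big(\sqrt{g^i(n+1)}-\sqrt{g^i(n)}\big)/\sqrt H.$$

These numbers sum to at most $\eta$ within the window.

**Lemma 1.** *Each window splits into $O(1/\eta)$ intervals, called phases, in which the sets of heavy arms are constant and every level has total variation at most $\eta$.*

*Proof.* Cut the window whenever an arm becomes heavy for some agent. This happens at most $NM$ times. Between cuts, every heavy arm other than the base arm is unplayed and has index at most $L^i_n$. Hence $L^i_{n+1}\le L^i_n+\rho^i_n$.

Levels lie in $[0,2]$, so each has total variation at most $2+2\eta$ between cuts. Cut again whenever the variation of some level since the last cut would exceed $\eta$. ∎

Within a phase, let $\lambda^i$ be the initial value of $L^i_n$. Then $|L^i_n-\lambda^i|\le\eta$ throughout the phase.

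### 3.2 Cost of Crowding

Fix slots $m\le n$ of a phase. A *visit* of agent $i$ to arm $j$ is a maximal interval in $[m,n)$ during which $j$ is its base arm. The next lemma says that the beginnings of visits cannot pay much less than the level.

**Lemma 2.** *Let agent $i$ have at least two heavy arms, and let $\mathcal J$ be a union of initial segments of its visits to $j$. Then*

$$\sum_{u\in\mathcal J:\ a^i_u=j}(X^i_u-\lambda^i)\ge-5(\eta n+m).$$

*Proof.* Drop $i$ and $j$ from the notation and put $Z_u=k_u(U_u-L_u)$. Then $Z_u\ge0$ during visits, and

$$Z_{u+1}-Z_u=(X_u-L_u)\mathbb 1\{a^i_u=j\}+e_u,$$

$$e_u=\sqrt{g(u+1)k_{u+1}}-\sqrt{g(u)k_u}-k_{u+1}(L_{u+1}-L_u).$$

By (1) and Lemma 1, $\sum_{m\le u<n}|e_u|\le\sqrt{g(n)n}+\eta n\le2\eta n$.

If a visit starts at $u>m$, then $j$ was unplayed in slot $u-1$ and $U_{u-1}\le L_{u-1}$. Thus $Z_u\le n(\rho_{u-1}+|L_u-L_{u-1}|)$. Also $Z_m\le2m$. The values of $Z$ at the starts of all visits therefore sum to at most $2\eta n+2m$.

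Take a segment starting at $u_0$, and let $u_1$ be the first slot after the segment that belongs to a visit. Arm $j$ is not played between the segment and $u_1$, and $Z_{u_1}\ge0$. So the sum of $X_u-L_u$ over the plays of $j$ in the segment is at least

$$-Z_{u_0}-\sum_{u_0\le u<u_1}|e_u|.$$

The intervals $[u_0,u_1)$ are disjoint. Only the last segment can lack such a $u_1$, in which case we remove its last slot at a cost of at most 2. Replacing $L_u$ by $\lambda^i$ costs at most $\eta n$. The total loss is at most $5\eta n+2m+2$. ∎

We apply this lemma to the following sets. Fix a set $\mathcal F$ of agents, an arm $j$ and an integer $0\le q\le N$. Call a slot $u\ge m$ *crowded* if more than $q$ agents of $\mathcal F$ have base arm $j$. For $i\in\mathcal F$, let $\mathcal J^i$ contain those slots $u$ of its visits to $j$ such that every slot of the visit up to $u$ is crowded.

Each $\mathcal J^i$ is a union of initial segments, and

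$$\text{every crowded slot belongs to some }\mathcal J^i.\tag{2}$$

Indeed, consider the maximal run of crowded slots containing $u$. If it begins at $m$, the claim is clear. Otherwise at most $q$ agents of $\mathcal F$ had base arm $j$ just before the run. Hence one of the visits in progress at $u$ began during the run.

Whether $u\in\mathcal J^i$ is determined before the rewards of slot $u$ are drawn. For given $n$ there are $O(n^2)$ choices of $(H,m,\mathcal F,q,i,j)$. By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, almost surely, for all large $n$ and all these choices,

$$\Big|\sum_{u\in\mathcal J^i:\ a^i_u=j}\big(X^i_u-r^i(a_u)\big)\Big|\le n^{2/3}.\tag{3}$$

The same bound holds with $\mathcal J^i$ replaced by $[1,n)$. We take $w_1$ large enough for both bounds. The remaining argument is deterministic.

### 3.3 Proof of Theorem 1

Call agent $i$ *pinned* on a subinterval $[m,m')$ of a phase if there is an arm $\bar a^i$ such that

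$$\#\{u<n:a^i_u\ne\bar a^i\}=O(\eta n+m)\qquad\text{for all }n\in[m,m').$$

A pinned agent remains pinned on subintervals. Agents with a single heavy arm are pinned on the whole phase. We show that $[m,m')$ splits into at most two intervals on each of which one more agent is pinned.

Let $\mathcal F$ be the set of agents not yet pinned. Choose $i_0\in\mathcal F$ with the lowest level $\lambda=\lambda^{i_0}$, and write $E_n=\eta n+m$. Call a slot *clean* if each pinned agent plays $\bar a^i$ and each agent of $\mathcal F$ plays its base arm. All but $O(E_n)$ slots of $[m,n)$ are clean.

*Step 1: rewards below the lowest level are rare.* Fix an arm $j$, and let $p$ agents be pinned to it. Since $r_j$ decreases, there is $q$ such that, for $1\le x\le|\mathcal F|$,

$$x>q\iff r_j\big((p+x)/N\big)<\lambda-\Delta/3.$$

Define crowded slots with this $q$. By Lemma 2, (2) and (3),

$$-O(E_n)\le\sum_{i\in\mathcal F}\ \sum_{u\in\mathcal J^i:\ a^i_u=j}\big(r^i(a_u)-\lambda^i\big)\le-\frac\Delta3\,\#\{\text{clean crowded slots}\}+O(E_n).$$

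So each arm has $O(E_n)$ crowded slots. It follows that $r^{i_0}(a_u)\ge\lambda-\Delta/3$ for all but $O(E_n)$ slots $u<n$.

*Step 2: the lowest agent moves at most once.* At most one arm has a value $r_j(k/N)$ in $[\lambda-\Delta/3,\lambda+\Delta/3]$. Call it $j^\circ$, choosing $j^\circ$ arbitrarily if $\mathcal M^{i_0}$ has no such arm.

For $j\ne j^\circ$, all but $O(E_n)$ of the plays of $j$ by $i_0$ have mean reward above $\lambda+\Delta/3$. Hence

$$k^{i_0}_n(j)\big(s^{i_0}_n(j)-\lambda\big)\ge\frac\Delta3k^{i_0}_n(j)-O(E_n).$$

So there is $C_0=O(1)$ with the following property. If $k^{i_0}_n(j)\ge C_0E_n$, then $U^{i_0}_n(j)\ge\lambda+\Delta/6>L^{i_0}_n$, and $j$ is the base arm.

Let $m_1$ be the first $n\in[m,m')$ at which some $j\ne j^\circ$ has $k^{i_0}_n(j)\ge C_0E_n+m$. Put $m_1=m'$ if there is none. On $[m,m_1)$, agent $i_0$ is pinned to $j^\circ$.

Take $\eta\le1/C_0$, so that the threshold $C_0E_n$ rises by at most one per slot. While $j$ is the base arm, its count rises by one per slot, apart from fewer than $m$ light pulls. By induction, $j$ stays the base arm throughout $[m_1,m')$. Thus $i_0$ is pinned to $j$ there.

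*Step 3: counting.* After at most $N$ rounds, each phase is split into at most $2^N$ intervals $[m,m')$ on which $D_n(\bar a)=O(\eta n+m)$ for some profile $\bar a$. None of the constants depends on $\eta$, so we can take $\eta=\epsilon/C'$ with $C'=O(1)$.

For large $w_1$ we have $w_{l+2}\ge e^{w_l}$, so at most $2\log^*T$ windows start by slot $T$. With Lemma 1, this proves part 1.

For part 2 there are finitely many intervals, and the last is infinite. So for each $\epsilon$ some profile has $\limsup_n D_n(\bar a)/n\le\epsilon$. This profile is the same for all $\epsilon<1/2$. ∎

*Remark.* The theorem cannot promise an equilibrium. With exact observations and identical arm sets, parameters and tie-breaking, all agents play the same arm in every slot. This is the synchronization described by Douglas et al. [2026]. The assumption of no ties is also needed, since such a herd alternates forever between two identical arms.

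## 4 Convergence to MFE

By the remark, something must break the symmetry between agents. Random timing suffices, even without monotone rewards. From now on, constants may depend on the game, on $\kappa$ and on the $c^i$.

**Theorem 2.** *Let all agents use lazy UCB1 in a potential game without ties. There are a random pure Nash equilibrium $a^*$, an almost surely finite random slot $\tau$, and constants $C$ and $\rho<1$ with the following properties.*

1. *Almost surely, $D_n(a^*)\le C(\tau+\ln n)$ for all $n$, and $s^i_n(j)\to r^i(j,a^{*-i})$ for all $i,j$. Thus the system converges to an MFE.*
2. *Almost surely, with $\Delta^i_j=r^i(a^*)-r^i(j,a^{*-i})$,*
$$\limsup_{T\to\infty}\frac{R^i_T}{\ln T}\le\sum_{j\ne a^{*i}}\frac{c^i}{\Delta^i_j}.$$
3. *$\Pr(a_n\ne a^*)\le C\rho^{\log^*n}$ and $\mathbb E R^i_T\le CT\rho^{\log^*T}$.*

The bound in part 2 is that of a lone UCB1 learner facing the equilibrium rewards.

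### 4.1 Calm Slots

Put $\gamma=\Delta/7$. Let $B\ge0$ be the least number such that, in every coordinate of every reward table and for every $k$, the first $k$ entries sum to within $\gamma k+B/|\mathcal A|$ of their expected sum. By Hoeffding's inequality, $B$ has an exponential tail. On every history,

$$\Big|\sum_{u<n:\ a^i_u=j}\big(X^i_u-r^i(a_u)\big)\Big|\le\gamma k^i_n(j)+B.\tag{4}$$

We condition on the tables, so that only the alarms are random. The probability that no alarm rings in $(m,n]$ is

$$\prod_{m<u\le n}(1+\kappa/u)^{-N}\ge(m/n)^{N\kappa}.\tag{5}$$

Let $\Lambda=\max(1,c^1,\dots,c^N)/\gamma^2$, and let $\delta>0$ be a sufficiently small constant. Slot $m$ is *calm at $a$* if

$$a_m=a\quad\text{and}\quad D_m(a)+B+1+\ln m\le\delta m.$$

Choose an integer $K\ge M$ with $(M+1)m+1+\ln(Km)\le\delta Km$ for all $m\ge1$.

**Lemma 3.** *If $m\ge B$ and no alarm rings in $(m,Km]$, then every agent rests from slot $Mm$ to slot $Km$, and slot $Km$ is calm.*

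*Proof.* An agent's largest count increases in a slot only if the agent rests in the next one. If it never rests in $(m,Mm]$, its counts at slot $Mm$ sum to at most $M(m-1)<Mm-1$, which is impossible. Once it rests, it keeps resting until an alarm rings. So the profile is constant on $[Mm,Km]$, and the choice of $K$ gives the claim. ∎

### 4.2 Leaving a Calm Profile

Let slot $m$ be calm at $a$, and call $a^i$ the *home* of agent $i$. Put $b=D_m(a)+B$ and $h(n)=\Lambda(b+1+\ln n)$. Then $h(n)\le\Lambda\delta n$ for $n\ge m$. Define two stopping times.

- The *clash* time $\zeta$ is the first $n>m$ at which one agent's alarm rings while another agent either has its alarm ring too or was away from home in slot $n-1$.
- The *breakout* time $\nu$ is the first $n>m$ at which some agent $i$ plays an arm $j\ne a^i$ with $k^i_n(j)\ge h(n)$.

**Lemma 4.** *There are constants $C_1,C_2$ such that, given the history up to $m$:*

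1. *For $n\ge m$, $\Pr(n<\zeta\le\nu,\ \zeta<\infty)\le C_1h(n)/n\le1/4$.*
2. *If $a$ is a Nash equilibrium, then $\zeta\le\nu$.*
3. *Otherwise, with probability at least $K^{-N\kappa}/4$, we have $K\nu\le e^{C_2m}$ and slot $K\nu$ is calm at a profile obtained from $a$ by one improving move.*

*Proof.* For $m\le n\le\nu$, every count away from home is at most $h(n)+1$. Therefore

$$D_n(a)\le2NMh(n)\le2NM\Lambda\delta n\le n/4.\tag{6}$$

So home has count at least $n/2$ and is the unique most played arm. An agent can then be away only if its alarm rings or it was away in the previous slot. By induction, at most one agent is away in each slot $n\in[m,\nu]$ with $n<\zeta$.

Write $r^i_j=r^i(j,a^{-i})$ and let $m<n\le\min(\nu,\zeta)$. For $j\ne a^i$, all but $D_m(a)$ of the earlier plays of $j$ by $i$ took place at the profile $(j,a^{-i})$. By (4), (6) and the choices of $\Lambda$ and $\delta$,

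$$|U^i_n(j)-r^i_j|\le3\gamma\quad\text{if }j=a^i\text{ or }k^i_n(j)\ge h(n),\tag{7}$$

$$U^i_n(j)\ge r^i_j-2\gamma\quad\text{if }j\ne a^i\text{ and }k^i_n(j)\ge\Lambda(b+1).\tag{8}$$

*Part 1.* Given the past, a clash in slot $u$ has probability at most

$$N\kappa\,\mathbb 1\{a_{u-1}\ne a\}/u+N^2\kappa^2/u^2.$$

Using $1/u\le\sum_{v\ge u}v^{-2}$ and (6),

$$\sum_{n<u\le\nu}\frac{\mathbb 1\{a_{u-1}\ne a\}}u\le2NM\sum_{v>n}\frac{h(v)}{v^2}\le4NM\frac{h(n)}n.$$

We can thus take $C_1=4N^2M\kappa+N^2\kappa^2$ and require $C_1\Lambda\delta\le1/4$.

*Part 2.* If $\nu<\zeta$, the breakout arm $j$ was chosen by its index. By (7), $r^i_j\ge r^i(a)-6\gamma$. Since $\Delta=7\gamma$, the move to $j$ is improving, so $a$ is not an equilibrium.

*Part 3.* Choose $i,j$ with $r^i_j\ge r^i(a)+\Delta$, and put $m^*=m+\lceil e^{m/c^i}\rceil$. Let $m^*\le n\le\min(\nu,\zeta)$. If $k^i_n(j)\le m$, then $U^i_n(j)\ge1$. Otherwise (8) applies. In both cases $U^i_n(j)\ge r^i(a)+5\gamma$, which exceeds the index of home.

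Since $\kappa\ge1$, the alarm of agent $i$ rings at some $n_0\in(m^*,4m^*]$ with probability at least $1/2$. The agent then stays away until $\min(\nu,\zeta)$, so (6) forces $\min(\nu,\zeta)<2n_0$. With part 1, we get $\nu<\zeta$ and $\nu\le8m^*$ with probability at least $1/4$.

Suppose in addition that no alarm rings in $(\nu,K\nu]$. By (5), this has conditional probability at least $K^{-N\kappa}$, and slot $K\nu$ is then calm by Lemma 3. Now let $i,j$ denote the breakout agent and arm. All other agents stay at home.

By slot $M\nu$, agent $i$ comes to rest on an arm $j'$. It chose $j'$ by index, at a time when the count of $j'$ was at least $\nu/2-1$. For small $\delta$ we have $h(M\nu)\le\nu/2-1$ and $2c^i\ln(M\nu)/\nu\le\gamma^2$. As the other agents do not move, (7) and (8) remain valid for agent $i$ up to this choice. Hence

$$r^i_{j'}+3\gamma\ge U^i(j')\ge U^i(j)\ge r^i(a)+5\gamma.$$

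So the move to $j'$ is improving. ∎

### 4.3 Proof of Theorem 2

Let $\tau$ be the first slot that is calm at a Nash equilibrium and has $\zeta=\infty$. Let $a^*$ be that equilibrium.

*Tail of $\tau$.* An improving path has fewer than $|\mathcal A|$ moves. Apply Lemma 3, then part 3 of Lemma 4 repeatedly, and finally its parts 1 and 2. This gives a constant $p>0$ and a fixed iterate $G$ of $x\mapsto\lceil e^x\rceil$ with the following property. Given any history up to a slot $m\ge B$, with probability at least $p$ some slot up to $G(m)$ is calm at an equilibrium and has $\zeta=\infty$.

Since $\tau$ is not a stopping time, we use a finite approximation. Put $m_0=\lceil B\rceil+2$ and $m_{l+1}=G(m_l)^3$. Let $A_l$ be the event that some slot up to $G(m_l)$ is calm at an equilibrium and has $\zeta>m_{l+1}$. This event is decided by slot $m_{l+1}$, and it has probability at least $p$ given the history up to $m_l$.

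On $A_l\cap\{\tau>m_{l+1}\}$, one of the first $m_{l+1}^{1/3}$ slots is calm at an equilibrium and has $m_{l+1}<\zeta<\infty$. By Lemma 4 and a union bound, this has probability $O(m_{l+1}^{-1/3})$. Using $A_l,\dots,A_{2l-1}$, we obtain

$$\Pr(\tau>m_{2l})\le(1-p)^l+O(m_l^{-1/3}).$$

This is exponentially small in $l$, uniformly over the tables. Also $\log^*m_{2l}\le\log^*m_0+O(l)$, and $\Pr(B>\log^*n)$ is exponentially small in $\log^*n$. Removing the conditioning gives

$$\Pr(\tau>n)\le C\rho^{\log^*n}.\tag{9}$$

In particular, $\tau$ is almost surely finite.

*Part 1.* For the slot $\tau$ we have $\nu=\zeta=\infty$, so (6) bounds $D_n(a^*)$. Every arm is played infinitely often. Otherwise its index would tend to infinity, and after a late alarm the agent would never return home. After $\tau$, agents leave home only one at a time. The strong law of large numbers for the tables now gives the limits of the states.

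*Part 2.* The index of home tends to $r^i(a^*)$. A late play of $j\ne a^{*i}$ in slot $n$ therefore requires $\sqrt{c^i\ln n/k^i_n(j)}\ge\Delta^i_j-o(1)$. Thus

$$\limsup_{T\to\infty} k^i_T(j)/\ln T\le c^i/(\Delta^i_j)^2.$$

The regret against $a^{*i}$ is $\sum_j\Delta^i_jk^i_T(j)+O(\tau)$. The regret against any other arm tends to $-\infty$.

*Part 3.* If $\tau\le\sqrt n$ and $a_n\ne a^*$, then by part 1 an alarm rang within the last $O(\sqrt n)$ slots. This has probability $O(n^{-1/2})$. Together with (9), this bounds $\Pr(a_n\ne a^*)$. Finally $R^i_T\le D_{T+1}(a^*)$, and summing over $n$ gives the last claim. ∎

### 4.4 Uniqueness of the Limit

**Corollary 1.** *In a competition game where all agents can use all arms, $f^*=f(a^*)$ is deterministic. If the $r_j$ are continuous on $[0,1]$, then $\|f^*-f^\infty\|_1\le2M/N$, where $f^\infty$ is the equilibrium of the infinite population.*

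*Proof.* Suppose that two equilibria have population profiles $f\ne f'$, with $f(j)>f'(j)$ and $f(l)<f'(l)$. Then

$$r_j(f(j))>r_l\big(f(l)+\tfrac1N\big)\ge r_l(f'(l))>r_j\big(f'(j)+\tfrac1N\big)\ge r_j(f(j)),$$

which is a contradiction.

By definition, there is $v$ such that $r_j(f^\infty(j))\le v$ for all $j$, with equality when $f^\infty(j)>0$. If $f^*(l)<f^\infty(l)$, choose $j$ with $f^*(j)>f^\infty(j)$. Then

$$r_l\big(f^*(l)+\tfrac1N\big)<r_j(f^*(j))<v=r_l(f^\infty(l)).$$

So each deficit $f^\infty(l)-f^*(l)$ is below $1/N$. The norm is twice the sum of the deficits. ∎

## 5 Expected Regret

Theorem 2 gives logarithmic regret almost surely, but only an almost linear bound in expectation. This gap is real.

Consider two agents with disjoint pairs of arms, each pair labeled $0,1$. The population profile then determines the arm profile, so Table 1 defines a game of Section 2. It has an exact potential and no ties, although it is not a competition game. Its only equilibrium is $11$.

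| Profile $a^1a^2$ | $00$ | $10$ | $11$ | $01$ |
|---|---|---|---|---|
| Reward of agent 1 | 0.7 | 0.9 | 0.6 | 0.1 |
| Reward of agent 2 | 0.6 | 0.4 | 0.5 | 0.4 |
| Potential | 0 | 0.2 | 0.3 | −0.2 |

*Table 1: A game with slow convergence.*

**Theorem 3.** *In this game, let both agents use lazy UCB1 with $c^i=2$, exact observations, and ties broken toward arm 0. There is $\rho_0>0$ such that $\mathbb ER^1_T\ge T\rho_0^{\log^*T}$ for all large $T$.*

The proof is in Appendix A. With constant probability, an approach to equilibrium at time $t$ collapses back to $00$. The samples that it leaves behind delay the next approach until time $e^{\Omega(t)}$.

## 6 Conclusion

Competition stabilizes a population of UCB learners without contraction or regeneration. Random timing gives convergence to equilibrium with almost surely logarithmic regret. Never forgetting has its cost in the waiting time, whose worst-case tail decays only exponentially in $\log^*T$.

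Our constants depend on $N$ and on the reward gaps, so the results concern each fixed population. We have not decided whether unmodified UCB1 reaches equilibrium in competition games under independent noise, or whether the number of regimes in Theorem 1 is always finite.

## Appendix A: Proof of Theorem 3

Call slot $t$ a *launch* if $a_t=10$, $D_t(00)\le\sqrt t$ and $U^2_t(1)\ge0.5$. We show that a launch at a large $t$ is followed, with probability bounded below, by a launch at some $t'\ge e^{t/300}$.

We use two facts. A play with reward $X$ changes an index $U$ with count $k\ge1$ to at least $(kU+X)/(k+1)$, and a first play changes it to at least $X$. A finite index of an arm that is not being played rises by $o(1/n)$ per slot.

Prescribe exactly three alarms in $(t,7.1t]$: one for agent 2 near $2.01t$, one for agent 1 near $7t$, and one for agent 2 near $7.05t$. Here "near" means within $\xi t$, for a small fixed $\xi>0$. The probability of this pattern is bounded below for large $t$. The index values below are accurate to $O(\xi)+o(1)$, so the strict comparisons hold for small $\xi$ and large $t$.

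1. From slot $t$, agent 1 earns $0.9$, while its index for arm 0 is $0.7$. By the two facts it stays on arm 1, and it rests from about $2t$ on.

2. Near $2.01t$, agent 2 has
$$U^2(0)=\frac{0.6+0.4\cdot1.01}{2.01}=0.4995\ldots<0.5\le U^2(1).$$
It switches to arm 1. The rewards of $0.5$ keep this index at least $0.5$, so it stays, and it rests from about $4.02t$ on.

3. Near $7t$, agent 1 has
$$U^1(1)=\frac{0.9\cdot1.01+0.6\cdot4.99}{6}=0.6505<0.7=U^1(0).$$
It switches to arm 0. By $7.05t$ this index has fallen only to $0.705/1.05>0.67$, so it stays.

4. Near $7.05t$, agent 2 has
$$U^2(1)=\frac{0.5\cdot4.99+0.4\cdot0.05}{5.04}=0.4990\ldots<U^2(0).$$
It returns to arm 0.

The profile is now $00$. While it stays so, the states of arm 0 increase toward $0.7$ and $0.6$. With $\beta_n=\sqrt{\ln n/(3t)}$, the indices of arm 1 are

$$U^1_n(1)\approx0.6505+\beta_n,\qquad U^2_n(1)\approx0.4990+\sqrt{6/5.04}\,\beta_n.$$

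For $n\le t^2$ we have $\beta_n=o(1)$, so neither agent leaves, whatever the alarms. For $n>t^2$, the indices of arm 0 are $0.7+o(1)$ and $0.6+o(1)$. Therefore:

- neither agent leaves while $\beta_n\le0.04$;
- agent 2 does not leave while $\beta_n\le0.08$;
- agent 1 leaves at any alarm with $\beta_n\ge0.06$.

With probability at least $1/2$, agent 1 has an alarm while $0.06\le\beta_n\le0.08$. In that case, the next slot $t'$ with $a_{t'}\ne00$ satisfies

$$a_{t'}=10,\qquad t'\ge e^{t/300},\qquad D_{t'}(00)\le8t\le\sqrt{t'},\qquad U^2_{t'}(1)\ge0.5.$$

So $t'$ is a launch. Moreover, for every $n\in[t,t']$, agent 1 has played arm 0 in at least $n/8$ of the first $n$ slots. Each such play loses at least $0.2$ against arm 1, so $R^1_n\ge n/40$.

A first launch at a fixed large slot $t_0$ has positive probability. It suffices that the only alarm up to $t_0$ is that of agent 1 in slot $t_0$. After $O(\log^*T)$ further launches, slot $T$ has been passed. Hence $\Pr(R^1_T\ge T/40)\ge e^{-O(\log^*T)}$. Arm 1 is dominant for agent 1, so $R^1_T\ge0$ always, and the theorem follows. ∎
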